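\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\mse}{\mathrm{mse}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\wick}[1]{{:}#1{:}}

\title{\bf Minimax optimal Poisson PCA for count matrices of any size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the matrix Poisson log-normal model behind Poisson PCA, whose parameters are known to be estimable at the root-$n$ rate in fixed dimensions. We give closed-form estimators of the row covariance, the column covariance and the scale with mean squared errors of the orders $1/(nr_2)$, $1/(nr_1)$ and $1/(nr_1r_2)$, where $r_1,r_2$ are the effective ranks of the two covariances. The dimensions are arbitrary, and every cell has its own unknown mean and zero-inflation probability. The rates are minimax optimal. They need a sample size logarithmic in the effective ranks, and this order cannot in general be lowered. For small effective ranks we also find the exact asymptotic minimax risk, which is the same as if the latent normal matrices were observed. For incoherent loadings we obtain the optimal rate for the loading spaces.
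\end{abstract}

\noindent{\it Keywords:} Poisson log-normal distribution, Kronecker model, minimax risk, incidental parameters, Wiener chaos

\section{Introduction}

Counts classified by two factors at once, such as the catches of a species by area and period, are naturally stored as matrices. A sample then consists of $n$ matrices of size $p_1\times p_2$, and a single matrix may well have more cells than there are matrices. This work asks how much the size of the matrices, in addition to their number, contributes to the accuracy of dimension reduction.

We use the model of \citet{VA21}, who combined the Poisson log-normal (PLN) distribution of \citet{AH89} with a Kronecker covariance structure. Given $Z\sim\mathcal N_{d_1\times d_2}(0,\tau\Lambda_1,\tau\Lambda_2)$, the elements of the observed matrix $X$ are independent and
\begin{align}\label{eq:original}
x_{jk}\mid Z\sim\Po[\exp\{\mu_{jk}+(U_1ZU_2')_{jk}\}].
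\end{align}
Here $U_1,U_2$ have orthonormal columns, and $\Lambda_1,\Lambda_2$ are diagonal with traces $p_1,p_2$. Their main theorem (Theorem 1) says that, for fixed $p_1,p_2$, the method of moments estimates
\[
S_1=\tau^2U_1\Lambda_1U_1',\qquad S_2=\tau^2U_2\Lambda_2U_2',\qquad \tau^2\qquad\text{and}\qquad\mu
\]
with errors $\mathcal O_p(n^{-1/2})$. Their Theorem 3 gives the same rate under zero-inflation, and the journal version \citep{VA23} establishes limiting normality.

For vector-valued PLN data of growing dimension, \citet{Xiao21} bound the element-wise error of the moment estimator, again on the root-$n$ scale. Variational methods have been developed for both vectors and matrices \citep{Chiquet18,Silva23}. The closest high-dimensional result for count matrices is that of \citet{KZ24}. In a model with a fixed number of bounded factors and no cell-specific means, they estimate the loadings and factors with average squared error $\mathcal O_p\{1/\min(p_1p_2,np_1,np_2)\}$, provided that $n,p_1,p_2$ diverge at polynomially related speeds. We know of no published minimax theory for \eqref{eq:original}.

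If the latent matrices $Y=U_1ZU_2'$ were observed, each additional independent column would carry new information on $S_1$. This blessing of dimensionality is well understood for normal data \citep{Franks21,MH23}. For counts there are two obstacles to it. First, each cell has its own nuisance parameters, and the bias caused by estimating them does not average out \citep{NS48}. Such biases have been studied extensively for independent units \citep{HN04,Beyhum26}. Second, our columns are dependent, and the exponential link creates non-linear errors which they share.

In this work we remove both obstacles by constructing estimators that are close to the sample covariance matrices of the unobserved $Y_1,\ldots,Y_n$ (Theorem \ref{th:oracle}). With $r_1,r_2$ the effective ranks of $S_1,S_2$, the root-$n$ theorem is then sharpened as follows.
\begin{itemize}
\item[(i)] The minimax mean squared errors for $S_1$, $S_2$, $\tau^2$ and $\mu$ are of the orders $1/(nr_2)$, $1/(nr_1)$, $1/(nr_1r_2)$ and $1/n$, in all dimensions and under zero-inflation, once $n\geq C\log(r_1r_2)$. The logarithmic order cannot in general be lowered (Theorem \ref{th:minimax}). The original estimator of $S_1$ can miss the optimal rate already when $n=o(r_2)$.
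\item[(ii)] If the column loadings are incoherent, the row loading space is estimated at the optimal squared rate $d_1^2/(np_2)$ (Theorem \ref{th:loadings}).
\item[(iii)] If $r_2=o(p_2)$ and $r_2$ is at most polynomial in $n$, the minimax risk for $S_1$ is asymptotically $2K^2/(nr_2)$, where $K$ bounds the latent variances (Theorem \ref{th:exact}). This covers fixed latent dimensions, for which the variance of the original estimator can be exponentially large in $K$.
\end{itemize}

Section \ref{sec:notation} fixes the notation. Section \ref{sec:main} presents the estimators and their rates, and Section \ref{sec:exact} modifies them to reach the exact risk. Section \ref{sec:examples} compares the results with the method of moments, and Section \ref{sec:discussion} lists what remains open. All proofs are in the appendix.

\section{Notation and some preliminaries}\label{sec:notation}

Cells $(j,k)$ are denoted by $\alpha,\beta$. We write $(x)_a=x(x-1)\cdots(x-a+1)$, $\|T\|=\{\E(T^2)\}^{1/2}$ for a random variable, and $\|A\|_2$, $\|A\|_F$ for the spectral and Frobenius norms. For possibly random matrices or scalars, $\mse(\hat A,A):=\max_{j,k}\E(\hat a_{jk}-a_{jk})^2$. For numbers $\xi_1,\ldots,\xi_n$, let
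\[
\U_q(\xi):=\binom nq^{-1}\sum_{i_1<\cdots<i_q}\xi_{i_1}\cdots\xi_{i_q},\qquad \U_0:=1.
\]

Let $S$ be a $p\times p$ covariance matrix with correlation matrix $R$. A coordinate of zero variance is given correlation one with itself and zero with the others. Define
\[
\rho_q(S):=\frac1{p^2}\sum_{k,l}|R_{kl}|^q,\qquad r(S):=\frac1{\rho_2(S)}=\frac{(\tr R)^2}{\tr(R^2)}.
\]
Then $1/p\leq\rho_q(S)\leq1/r(S)$ for $q\geq2$. We call $r(S)$ the effective rank. It is of the order of the rank of $S$ when the diagonal elements are of a common order and so are the non-zero eigenvalues. By the Schur--Horn theorem, for each integer $1\le r\leq p$ there is a correlation matrix with $r$ eigenvalues equal to $p/r$ and the rest zero. We fix one and denote it by $R_{p,r}$. Its effective rank is $r$.

Let $\mathcal Y=(Y_1,\ldots,Y_n)$ be the latent normal sample. For a square-integrable $T$, let $J_tT$ be the component of degree $t$ in the Hermite (Wiener chaos) expansion of $\E(T\mid\mathcal Y)$. The components are orthogonal and $J_0T=\E(T)$. We use three standard facts about centered normal variables and vectors that are linear in $\mathcal Y$; see \citet{Janson97}.
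\begin{itemize}
\item[(W1)] We have $\exp\{\xi-\Var(\xi)/2\}=\sum_{l\geq0}\wick{\xi^l}/l!$, where the Wick power $\wick{\xi^l}$ lies in the chaos of degree $l$. The variable $\wick{(a\xi+b\zeta)^l}$ is a homogeneous polynomial of degree $l$ in $(a,b)$. Degrees add in products of Wick powers of independent variables.
\item[(W2)] (Mehler's formula.) If $\xi,\zeta$ both have covariance matrix $\Gamma$ and their cross-covariance is $\varrho\Gamma$, then $|\E\{J_tf(\xi)J_tg(\zeta)\}|\leq|\varrho|^t\|J_tf(\xi)\|\,\|J_tg(\zeta)\|$.
\item[(W3)] If $f$ is smooth and its gradient grows at most exponentially, then $J_1f(\xi)=\E\{\nabla f(\xi)\}'\xi$.
\end{itemize}

\section{Matrix Poisson PCA in arbitrary dimensions}\label{sec:main}

\subsection{Normal and Poisson models}

Let $\tau>0$ and let $S_1,S_2$ be positive semi-definite matrices of any ranks with $\tr(S_1)/p_1=\tr(S_2)/p_2=\tau^2$. Let $Y$ be a centered normal $p_1\times p_2$ matrix with
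\[
\sigma_{\alpha\beta}:=\mathrm{Cov}(y_\alpha,y_\beta)=s_{1,jj'}s_{2,kk'}/\tau^2,\qquad \alpha=(j,k),\ \beta=(j',k').
\]
Given $Y$, the counts are independent and
\begin{align}\label{eq:model}
x_\alpha\mid Y\sim\pi_\alpha\Po\{\exp(\mu_\alpha+y_\alpha)\}+(1-\pi_\alpha)\delta_0,
\end{align}
where $\delta_0$ is the point mass at zero. This is the zero-inflated model of \citet{VA21}. It reduces to \eqref{eq:original} when all elements of $\Pi=(\pi_\alpha)$ equal one. We observe $n\geq2$ independent copies $X_1,\ldots,X_n$.

Fix $K>0$, and let $\Theta$ be the set of parameters satisfying
\[
|\mu_\alpha|\leq K,\qquad \sigma_{\alpha\alpha}\leq K,\qquad e^{-K}\leq\pi_\alpha\leq1\qquad\text{for all }\alpha.
\]
For integers $1\leq r_1\leq p_1$ and $1\le r_2\le p_2$, let $\Theta(r_1,r_2)$ be its subset where $r(S_1)\geq r_1$ and $r(S_2)\geq r_2$. The positive constants $c,C$ may change from line to line, but never depend on $n$, the dimensions, the ranks or the parameter in $\Theta$.

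The parameters of interest are averages of cell covariances,
\begin{align}\label{eq:averages}
s_{1,jj'}=\frac1{p_2}\sum_k\sigma_{(j,k)(j',k)},\quad
s_{2,kk'}=\frac1{p_1}\sum_j\sigma_{(j,k)(j,k')},\quad
\tau^2=\frac1{p_1p_2}\sum_\alpha\sigma_{\alpha\alpha}.
\end{align}
An oracle who sees $\mathcal Y$ can insert in \eqref{eq:averages} the sample covariances $\sigma^\circ_{\alpha\beta}$ of the latent variables, with divisor $n-1$. Call the resulting unbiased estimators $S_1^\circ,S_2^\circ,\tau_\circ^2$. The normal fourth-moment formula gives
\begin{align}\label{eq:oraclevar}
\Var(s^\circ_{1,jj'})=\frac{s_{1,jj}s_{1,j'j'}+s_{1,jj'}^2}{n-1}\,\frac{\tr(S_2^2)}{(\tr S_2)^2}\leq\frac{2K^2}{(n-1)r(S_2)},
\end{align}
and in the same way $\Var(\tau_\circ^2)\leq2K^2/\{(n-1)r(S_1)r(S_2)\}$. Every statement below on $S_1$ has a counterpart for $S_2$, obtained by transposition.

\subsection{Parameter estimation}

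For integers $a,b\geq1$, put $w^{ab}_{\alpha\beta}:=(x_\alpha)_a(x_\beta)_b$ and $\pi_{\alpha\beta}:=\pi_\alpha\pi_\beta$ if $\alpha\neq\beta$. Put $w^{ab}_{\alpha\alpha}:=(x_\alpha)_{a+b}$ and $\pi_{\alpha\alpha}:=\pi_\alpha$. In both cases,
\begin{align}
\E(w^{ab}_{\alpha\beta}\mid Y)&=\pi_{\alpha\beta}\exp\{a(\mu_\alpha+y_\alpha)+b(\mu_\beta+y_\beta)\},\label{eq:conditional}\\
\log\E(w^{ab}_{\alpha\beta})&=\log\pi_{\alpha\beta}+a\mu_\alpha+b\mu_\beta+\tfrac12a^2\sigma_{\alpha\alpha}+ab\,\sigma_{\alpha\beta}+\tfrac12b^2\sigma_{\beta\beta}.\notag
\end{align}
Fix $m\geq3$, and let $\omega_1,\ldots,\omega_m$ solve the Vandermonde system
\begin{align}\label{eq:weights}
\sum_{a=1}^m\omega_aa^t=1\{t=1\},\qquad t=0,\ldots,m-1.
\end{align}
Then
\begin{align}\label{eq:identities}
\sigma_{\alpha\beta}=\sum_{a,b=1}^m\omega_a\omega_b\log\E(w^{ab}_{\alpha\beta}),\qquad
\mu_\alpha=\sum_{a=1}^m\omega_a\log\E\{(x_\alpha)_a\},
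\end{align}
and $\log\pi_\alpha=3\log\E(x_\alpha)-3\log\E\{(x_\alpha)_2\}+\log\E\{(x_\alpha)_3\}$. The formula for $\pi_\alpha$, and the one for $\mu_\alpha$ with $m=3$, are due to \citet{VA21}. The purpose of the weights in the first formula is that they will also cancel the non-linear parts of the estimation error.

The logarithm of a sample mean is too biased to be used in \eqref{eq:identities}. For a sample $w_1,\ldots,w_n$ and a number $B>0$ we use instead
\[
L_B(w):=\log B-\sum_{q=1}^n\frac1q\,\U_q(1-w/B).
\]
It is defined for all data and takes $\mathcal O(n^2)$ operations to compute. Estimating the Taylor series of the logarithm term by term is a known idea \citep{Blanchet15}. \citet{Chopin24} propose the use of $U$-statistics in it and identify the condition $\E(1-w/B)^2<1$ on which we also rely. We need the following properties.

\begin{lemma}\label{lem:log}
Let $w_1,\ldots,w_n$ be i.i.d. with mean $M\geq1/A$ and $\E(w_1^2)\leq A$, where $A\geq2$. Let $B\geq A^2$ and $u:=M/B$. Then $|\E L_B(w)-\log M|\leq e^{-nu}/(nu)$,
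\begin{align}\label{eq:hoeffding}
L_B(w)-\E L_B(w)=\sum_{l=1}^n\frac{(-1)^{l-1}}l\,\mathrm P\{\mathrm{Bin}(n,u)\geq l\}\,\U_l(w/M-1),
\end{align}
and $\Var\{L_B(w)\}\leq C/n$, where $C$ depends only on $A$.
\end{lemma}

Define $\hat\sigma_{\alpha\beta}$, $\hat\mu_\alpha$ and $\hat\pi_\alpha$ by replacing each $\log\E$ above with $L_B$, and truncating $\hat\pi_\alpha$ at one. Inserting $\hat\sigma_{\alpha\beta}$ in \eqref{eq:averages} gives $\hat S_1,\hat S_2,\hat\tau^2$. The estimators use no knowledge of the ranks or effective ranks.

\begin{theorem}\label{th:oracle}
There are $B_0,C,c$, depending only on $K$ and $m$, such that for all $n\geq2$, all $p_1,p_2$, all $B\in[B_0,nB_0]$ and all parameters in $\Theta$,
\begin{align*}
\mse(\hat S_1,S_1^\circ)&\leq C\{\rho_{m+1}(S_2)/n+e^{-cn/B}\},\\
\mse(\hat\tau^2,\tau_\circ^2)&\leq C\{\rho_{m+1}(S_1)\rho_{m+1}(S_2)/n+e^{-cn/B}\},\\
\mse(\hat\mu,\mu)+\mse(\hat\Pi,\Pi)&\leq C\{1/n+e^{-cn/B}\}.
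\end{align*}
\end{theorem}

Any fixed parameter belongs to $\Theta$ for some $K$. Hence the choice $B=\sqrt n$, which does not require knowing $K$, recovers the root-$n$ conclusions of \citet{VA21} for the new estimators. From now on we take $B=B_0$.

\subsection{Minimax rates}

Let $\Risk(S_1)$ be the infimum of $\sup_{\Theta(r_1,r_2)}\mse(T,S_1)$ over all estimators $T$ based on $X_1,\ldots,X_n$. Define $\Risk$ likewise for the other parameters.

\begin{theorem}\label{th:minimax}
\begin{itemize}
\item[i)] With constants depending only on $K$,
\[
\Risk(S_1)\asymp\frac1{nr_2}\ \text{ if }n\geq C\log r_2,\qquad
\Risk(\tau^2)\asymp\frac1{nr_1r_2}\ \text{ if }n\geq C\log(r_1r_2),
\]
and $\Risk(\mu)\asymp\Risk(\Pi)\asymp1/n$. The estimators of Theorem \ref{th:oracle} with $m=3$ attain these rates, and the lower bounds hold for all $n$.
\item[ii)] For each $\delta\in(0,1)$ there are $\gamma>0$ and $p_0$, depending only on $K$ and $\delta$, such that $p_2\geq p_0$ and $np_1\leq\gamma\log p_2$ imply
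\[
\min\{\Risk(S_1),\Risk(\tau^2)\}\geq p_2^{-\delta}\qquad\text{for all }r_1,r_2.
\]
\end{itemize}
Except for the one on $\Pi$, the lower bounds hold already in the model without zero-inflation.
\end{theorem}

Take $p_1$ bounded and $r_2=p_2$. Then the theorem shows a transition at $n\asymp\log p_2$. Above a large multiple of $\log p_2$ the risk is of the order $1/(np_2)$. For $n=o(\log p_2)$ no estimator achieves any polynomial decay in $p_2$. By \eqref{eq:oraclevar}, the oracle has no such transition.

\subsection{Loading space estimation}

Let $P_1=U_1U_1'$ be the projection onto the column space of $S_1$, of dimension $d_1$. Let $\hat P_1$ project onto $d_1$ leading eigenvectors of $\hat S_1$. The columns of $S_1^\circ$ lie exactly in the range of $P_1$, so the error of $\hat P_1$ is governed by $\hat S_1-S_1^\circ$. For large $m$ this can be much smaller than $\hat S_1-S_1$.

\begin{theorem}\label{th:loadings}
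Fix $\delta>0$ and $\lambda_0\in(0,K/2]$. Consider the parameters in $\Theta$ for which $S_1$ has rank $d_1$ and its non-zero eigenvalues are at least $\lambda_0p_1/d_1$.
\begin{itemize}
\item[i)] Let $m\geq\max(3,1/\delta)$. There is $C=C(K,m,\lambda_0)$ with the following property. If the off-diagonal correlations of $S_2$ are at most $p_2^{-\delta}$ in absolute value, $n\geq C\log p_2$ and $n\,\tr(S_2)/\|S_2\|_2\geq Cd_1$, then
\[
\E\|\hat P_1-P_1\|_F^2\leq C\frac{d_1^2}{np_2}.
\]
\item[ii)] Let $R$ be any known correlation matrix, $2d_1\leq p_1$ and $d_1^2\leq np_2$. Over the parameters with $S_2=\tau^2R$, every estimator of $P_1$ has maximal squared Frobenius risk at least $c\,d_1^2/(np_2)$, where $c=c(K)$.
\end{itemize}
\end{theorem}

The correlation condition allows $d_2$ to be any small power of $p_2$. For example, it holds with probability tending to one if $S_2/\tau^2$ is the Gram matrix of $p_2$ independent uniform unit vectors in $\mathbb R^{d_2}$ and $d_2\geq p_2^{3\delta}$. All $p_2$ columns then contribute to the rate, although the effective rank is at most $d_2$.

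\section{Modification for exact risk}\label{sec:exact}

If $d_2$ is fixed, $\rho_{m+1}(S_2)$ need not be small, and Theorem \ref{th:oracle} matches the oracle only up to a constant. To remove the constant, we transform the counts so that their conditional means are nearly polynomials in the latent variables. \citet{Kenney21} use approximately unbiased transformations of Poisson counts for a similar purpose. We need an approximation that also controls derivatives.

\begin{lemma}\label{lem:approx}
For each $\delta>0$ and $t\in\{0,1,2\}$ there is a finitely supported function $g_t$ on the non-negative integers, with $g_t(0)=0$, such that $G_t(\eta):=\E[g_t\{\Po(e^\eta)\}]$ satisfies
\[
\Big|\frac{d^l}{d\eta^l}\{G_t(\eta)-\eta^t\}\Big|\leq\delta(1+|\eta|^3),\qquad \eta\in\mathbb R,\quad l=0,1,2.
\]
\end{lemma}

Fix two cells $\alpha,\beta$. For $a,b\in\{0,1\}$, let $f_{ab}:=g_a(x_\alpha)g_b(x_\beta)$ if $\alpha\neq\beta$, and $f_{ab}:=g_{a+b}(x_\alpha)$ if $\alpha=\beta$. Put
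\[
\Phi(z):=\frac{z_{11}}{z_{00}}-\frac{z_{10}z_{01}}{z_{00}^2},\qquad \Delta(\vartheta):=\Phi\{\E(f)\}-\sigma_{\alpha\beta}.
\]
Here $\vartheta=(\mu_\alpha,\mu_\beta,\sigma_{\alpha\alpha},\sigma_{\beta\beta},\sigma_{\alpha\beta})$, or $\vartheta=(\mu_\alpha,\sigma_{\alpha\alpha})$ if $\alpha=\beta$. The factor $\pi_{\alpha\beta}$ cancels in $\Delta$, because $\Phi$ is homogeneous of degree zero. We let $\vartheta$ range over the compact convex set $\mathcal K$ where the means lie in $[-K-1,K+1]$ and the covariance matrix is positive semi-definite with variances at most $K$.

By \eqref{eq:identities} with $m=3$, we have $\vartheta=V\log\E(\varphi)$, where $V$ is a fixed matrix, $\varphi$ is a fixed vector of factorial monomials in $x_\alpha,x_\beta$, and the logarithm is element-wise. Let $W:=(f,\varphi)$. Let $\Psi$ be a smooth compactly supported function with
\[
\Psi(z,u)=\Phi(z)-\Delta(V\log u)
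\]
near all possible values of $\E(W)$, where $\Delta$ is extended smoothly beyond $\mathcal K$. The proof shows that $\Psi$ exists for small $\delta$. By construction, $\Psi\{\E(W)\}=\sigma_{\alpha\beta}$.

Finally, we apply the generalized jackknife \citep{Schucany71}. Fix an integer $\nu\geq1$ and let $n\geq3\nu^2$. Put $n_l:=\lfloor n/l\rfloor$ for $l=1,\ldots,\nu$, and choose $\kappa_l$ so that $\sum_l\kappa_ln_l^{-t}=1\{t=0\}$ for $t=0,\ldots,\nu-1$. Reading the sample indices modulo $n$, define
\[
\tilde\sigma_{\alpha\beta}:=\sum_{l=1}^\nu\frac{\kappa_l}n\sum_{i=1}^n\Psi\Big(\frac{W_{i+1}+\cdots+W_{i+n_l}}{n_l}\Big).
\]
Inserting these in \eqref{eq:averages} gives $\tilde S_1,\tilde S_2,\tilde\tau^2$.

\begin{theorem}\label{th:exact}
\begin{itemize}
\item[i)] For each $\varepsilon>0$ there are $\delta=\delta(K,\varepsilon)$ and $C=C(K,\varepsilon,\nu)$ such that, for all $n\geq3\nu^2$, all dimensions and all parameters in $\Theta(r_1,r_2)$,
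\[
nr_2\,\mse(\tilde S_1,S_1^\circ)\leq\varepsilon+C\Big(\frac1n+\frac{r_2}{p_2}+\frac{r_2}{n^{\nu-1}}\Big).
\]
\item[ii)] If $n\to\infty$, $r_2/p_2\to0$ and $\log r_2=\mathcal O(\log n)$, then
\[
\Risk(S_1)=\{1+o(1)\}\frac{2K^2}{nr_2}.
\]
\end{itemize}
Both parts hold for $\tau^2$, with $r_2$ and $p_2$ replaced by $r_1r_2$ and $p_1p_2$.
\end{theorem}

The lower bound in ii) applies even to estimators that see $\mathcal Y$. In this regime, Poisson sampling and zero-inflation therefore cost nothing in the leading term of the minimax risk.

The theorem also gives a limiting distribution. Assume the conditions of ii) with $r_2=\lfloor r(S_2)\rfloor$, and let the $\sigma_{\alpha\alpha}$ be bounded away from zero. The variance in \eqref{eq:oraclevar} is then at least $c/(nr_2)$. Moreover, $s^\circ_{1,jj'}$ is a mean of $n-1$ i.i.d. normal quadratic forms, whose kurtosis is at most 15. Taking $\nu$ large and letting $\varepsilon\to0$ slowly, part i) and Lyapunov's theorem give
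\[
(\tilde s_{1,jj'}-s_{1,jj'})\big/\sqrt{\Var(s^\circ_{1,jj'})}\ \rightsquigarrow\ \mathcal N(0,1).
\]
The normalizing variance involves neither $\mu$ nor $\Pi$.

\section{Examples}\label{sec:examples}

Two examples show that the results above cannot be obtained by a sharper analysis of the original estimators. In \citet{VA21}, the estimator $s_{n1,11}$ of $s_{1,11}$ is the average over the first row of
\[
\ell_{n\alpha}:=\log\Big\{\frac1n\sum_i(x_{i,\alpha})_2\Big\}-2\log\Big(\frac1n\sum_ix_{i,\alpha}\Big),
\]
and the estimator $t_n^2$ of $\tau^2$ is the average over all cells. We set $\ell_{n\alpha}=0$ when it is undefined.

\begin{lemma}\label{lem:plugin}
Fix $v>0$, and let $\mu=0$ and all $\pi_\alpha=1$.
\begin{itemize}
\item[i)] Let $S_1=vI_{p_1}$, $S_2=vI_{p_2}$ and $n\to\infty$. There is $b_v>0$ such that, in probability, $n(s_{n1,11}-v)\to-b_v$ if $p_2/n\to\infty$, and $n(t_n^2-v)\to-b_v$ if $p_1p_2/n\to\infty$.
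\item[ii)] Let all elements of $S_1$ and $S_2$ equal $v$. For every $p_1,p_2$, the limiting variance of $\sqrt n(s_{n1,11}-v)$ is at least $e^{4v}-4e^{2v}+4e^v-1$.
\end{itemize}
\end{lemma}

In the first example, take $p_1=p_2=n^2$. The squared errors of $s_{n1,11}$ and $t_n^2$ are of the order $n^{-2}$, while Theorem \ref{th:minimax} gives $n^{-3}$ and $n^{-5}$. In the second example $d_1=d_2=1$, and the limiting variance of $\sqrt n(\tilde s_{1,11}-v)$ is $2v^2$ as $n,p_2\to\infty$. For $v=1$ this is 2, compared with more than 34 for the method of moments.

\section{Discussion}\label{sec:discussion}

We have shown that the covariance parameters of matrix Poisson PCA can be estimated at the same minimax rates as from the latent normal matrices, given logarithmically many observations. For small effective ranks, the leading constants also agree.

Three questions remain. The sample size condition is shown to be sharp only for bounded $p_1$, and fewer matrices may suffice when both effective ranks are large. We have not determined the exact risk when $r_2\asymp p_2$. The upper bound of Theorem \ref{th:loadings} does not cover bounded $d_2$ with growing $p_2$. The results are also theoretical in nature: our constants grow quickly with $K$ and $m$, Lemma \ref{lem:approx} is an existence statement, and we make no claim about performance at moderate sample sizes.

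\appendix
\section{Proofs}

We begin with a lemma on averages. It is a form of the usual Hermite rank bound on covariances; compare \citet{Arcones94}.

\begin{lemma}\label{lem:average}
For $k=1,\ldots,p_2$, let $D_k$ be a function of the $k$th columns of the $X_i$ and $Y_i$. Assume that, for some $q\geq1$ and all $k$,
\[
\Big\|\sum_{t<q}J_tD_k\Big\|\leq\varepsilon_1,\qquad\Big\|\sum_{t\geq q}J_tD_k\Big\|\leq\varepsilon_2,\qquad\Var(D_k)\leq\varepsilon_3^2.
\]
Then
\[
\Big\|\frac1{p_2}\sum_kD_k\Big\|^2\leq\varepsilon_1^2+\rho_q(S_2)\varepsilon_2^2+\varepsilon_3^2/p_2.
\]
For an average over all cells of variables $D_\alpha$ that depend only on the cell $\alpha$, the same holds with $\rho_q(S_1)\rho_q(S_2)$ and $p_1p_2$ in place of $\rho_q(S_2)$ and $p_2$.
\end{lemma}

\begin{proof}
Split $D_k$ into the two sums in the statement and the residual $D_k-\E(D_k\mid\mathcal Y)$. The three resulting averages are orthogonal. The first has norm at most $\varepsilon_1$. The residuals are independent and centered given $\mathcal Y$, so the third has squared norm at most $\varepsilon_3^2/p_2$.

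For the second, note that $\E(D_k\mid\mathcal Y)$ is constant if $s_{2,kk}=0$. Otherwise it is a function of the vector $\zeta_k$ that stacks the $k$th columns of the $Y_i$ and divides them by $s_{2,kk}^{1/2}$. Each $\zeta_k$ has covariance matrix $\Gamma=I_n\otimes S_1/\tau^2$, and $\mathrm{Cov}(\zeta_k,\zeta_l)=R_{kl}\Gamma$, where $R$ is the correlation matrix of $S_2$. By (W2) and the Cauchy--Schwarz inequality, the second parts of $D_k$ and $D_l$ have inner product at most $|R_{kl}|^q\varepsilon_2^2$. Summing over $k,l$ proves the claim. For cells the argument is the same, since the correlation of two cells is the product of a row and a column correlation.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:log}]
We have $0<u<1$ and $\E\,\U_q(1-w/B)=(1-u)^q$. Hence
\[
\E L_B(w)-\log M=\sum_{q>n}(1-u)^q/q\in[0,e^{-nu}/(nu)].
\]
Since $1-w_i/B=(1-u)-u(w_i/M-1)$,
\[
\U_q(1-w/B)=\sum_{l=0}^q\binom ql(1-u)^{q-l}(-u)^l\,\U_l(w/M-1).
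\]
For $l\geq1$ we have $q^{-1}\binom ql=l^{-1}\binom{q-1}{l-1}$. Also, $\sum_{q=l}^n\binom{q-1}{l-1}u^l(1-u)^{q-l}$ is the probability that the $l$th success occurs within $n$ Bernoulli trials. This gives \eqref{eq:hoeffding}.

The terms of \eqref{eq:hoeffding} are orthogonal, and the binomial probabilities decrease in $B$. It therefore suffices to bound the variance at $B=A^2$. There $\E(1-w_1/B)^2\leq1-2A^{-3}+A^{-3}=1-A^{-3}$. The variance of a $U$-statistic of degree $q$ is at most $q/n$ times that of its kernel \citep{Hoeffding48}. Thus
\[
\Var\{L_B(w)\}^{1/2}\leq n^{-1/2}\sum_{q\geq1}(1-A^{-3})^{q/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:oracle}]
On $\Theta$, all the factorial monomials used satisfy the assumptions of Lemma \ref{lem:log} with one $A=A(K,m)$. Take $B_0=A^2$. Then $nu\geq n/(AB)\geq A^{-3}$, so every $L_B$ has bias at most $Ce^{-cn/B}$ and variance at most $C/n$. The bounds for $\hat\mu$ and $\hat\Pi$ follow, since $t\mapsto\min(1,e^t)$ is Lipschitz. For $D:=\hat\sigma_{\alpha\beta}-\sigma^\circ_{\alpha\beta}$ we get
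\[
|J_0D|\leq Ce^{-cn/B},\qquad\Var(D)\leq C/n.
\]
We claim that also
\begin{align}\label{eq:cancel}
\|J_tD\|\leq Ce^{-cn/B},\qquad t=1,\ldots,m.
\end{align}

Put $\xi_i:=ay_{i,\alpha}+by_{i,\beta}$ and $\chi_i:=\exp\{\xi_i-\Var(\xi_i)/2\}-1$, and let $w=w^{ab}_{\alpha\beta}$ have mean $M$. By \eqref{eq:conditional} and conditional independence, $\E\{\U_l(w/M-1)\mid\mathcal Y\}=\U_l(\chi)$. By (W1),
\[
Q_{lt}(a,b):=J_t\,\U_l(\chi)
\]
is a homogeneous polynomial of degree $t$ in $(a,b)$ with random coefficients, and it vanishes for $l>t$. For $a,b,l\leq m$ we have $\|Q_{lt}(a,b)\|\leq\|\chi_1\|^l\leq C$. Markov's inequality, applied to $2^{-\mathrm{Bin}(n,u)}$, gives
\[
\mathrm P\{\mathrm{Bin}(n,u)<l\}\leq2^l(1-u/2)^n\leq Ce^{-cn/B}.
\]
So by \eqref{eq:hoeffding}, for $1\le t\le m$ and up to an error of norm at most $Ce^{-cn/B}$, the component $J_t\hat\sigma_{\alpha\beta}$ equals
\begin{align}\label{eq:polynomial}
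\sum_{a,b=1}^m\omega_a\omega_bQ_t(a,b),\qquad Q_t:=\sum_{l=1}^{\min(t,n)}\frac{(-1)^{l-1}}lQ_{lt}.
\end{align}

Consider a monomial $a^hb^{t-h}$ of $Q_t$. If one exponent is zero, the double sum annihilates it, because $\sum_a\omega_a=0$. Otherwise both exponents lie in $\{1,\ldots,m-1\}$, and by \eqref{eq:weights} it is annihilated unless both equal one. Thus \eqref{eq:polynomial} is zero for $t\neq2$. For $t=2$ it is the coefficient of $ab$ in
\[
Q_2(a,b)=\frac12\Big\{\frac1n\sum_i\xi_i^2-\U_2(\xi)-\Var(\xi_1)\Big\}.
\]
Since $n^{-1}\sum_i\xi_i^2-\U_2(\xi)$ is the sample variance of the $\xi_i$, this coefficient is $\sigma^\circ_{\alpha\beta}-\sigma_{\alpha\beta}$. That variable lies in the chaos of degree two, so \eqref{eq:cancel} follows.

Now apply Lemma \ref{lem:average} with $q=m+1$, $\varepsilon_1=Ce^{-cn/B}$ and $\varepsilon_2^2=\varepsilon_3^2=C/n$. The last term of its bound is absorbed in the second, as $\rho_q(S_1)\geq1/p_1$ and $\rho_q(S_2)\geq1/p_2$.
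\end{proof}

\begin{proof}[Proof of Theorem \ref{th:minimax}]
\emph{i)} If $n\geq(2/c)\log r$, then $e^{-cn}\leq e^{-cn/2}/r\leq C/(nr)$. The upper bounds therefore follow from Theorem \ref{th:oracle} and the oracle variances.

For the lower bounds we use the van Trees inequality \citep{GL95} with a squared cosine prior. If a regular one-parameter model has Fisher information at most $I$ on an interval of length $\ell$, every estimator has maximal mean squared error at least $1/(I+4\pi^2/\ell^2)$ there. For $N$ i.i.d. observations from $\mathcal N(0,v)$ with $v\in[(1-h)K,K]$, the bound is
\begin{align}\label{eq:vantrees}
K^2\Big\{\frac N{2(1-h)^2}+\frac{4\pi^2}{h^2}\Big\}^{-1}.
\end{align}
This is at least $c/N$ for $h=1/2$. It is $\{2K^2+o(1)\}/N$ for $h=N^{-1/4}$ and $N\to\infty$.

Let $\mu=0$ and all $\pi_\alpha=1$. The counts are then generated from $\mathcal Y$ by a known randomization, so it suffices to consider estimators that see $\mathcal Y$. For $S_1$, take $S_1=\mathrm{diag}(v,K,\ldots,K)$ and $S_2=\tau^2R_{p_2,r_2}$, with $\tau^2=\tr(S_1)/p_1$. The first row of $Y$ is $\mathcal N(0,vR_{p_2,r_2})$. The other rows are independent of it and their law is free of $v$. So \eqref{eq:vantrees} applies to $s_{1,11}=v$ with $N=nr_2$. For $\tau^2$, take $S_1=vR_{p_1,r_1}$ and $S_2=vR_{p_2,r_2}$. Then $\tau^2=v$, and \eqref{eq:vantrees} applies with $N=nr_1r_2$.

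For $\mu$, vary one $\mu_\alpha$ in $[-K,K]$ and reveal $\mathcal Y$. The information is $n\E(e^{\mu_\alpha+y_\alpha})\leq ne^{3K/2}$. For $\Pi$, vary one $\pi_\alpha$ in a fixed compact subinterval of $(e^{-K},1)$ and reveal the mixture indicators in \eqref{eq:model}. The information is again at most $Cn$.

\emph{ii)} We use two moment-matching priors, a technique familiar from functional estimation; see, e.g., \citet{WY16}. Write $p=p_2$, $N=np_1$ and $a_K=1-e^{-K}$. For large $p$, put
\[
L:=\Big\lfloor\frac{\delta\log p}{4\log(2e/a_K)}\Big\rfloor,\qquad\varepsilon:=\frac1{4\log p}\le K,\qquad\lambda_l:=1-\frac{a_Kl}L,\quad l=0,\ldots,L.
\]
The Lagrange weights $h_l:=\prod_{l'\neq l}\lambda_{l'}/(\lambda_{l'}-\lambda_l)$ satisfy $\sum_lh_l\lambda_l^t=1\{t=0\}$ for $0\le t\leq L$. Moreover,
\[
1\leq H:=\sum_l|h_l|\leq\sum_l\frac{(L/a_K)^L}{l!\,(L-l)!}\leq(2e/a_K)^L\leq p^{\delta/4}.
\]

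Define two priors, labelled $+$ and $-$. Independently for each column $k$, draw $l$ with probability $|h_l|/H$ and set $\mu_{jk}=\log\lambda_l$ for all $j$. Set $v_k=\varepsilon$ if $\pm h_l>0$, and $v_k=\varepsilon/2$ otherwise. With $\bar v$ the mean of the $v_k$, take $S_1=\bar vI_{p_1}$, $S_2=\mathrm{diag}(v_k)$ and all $\pi_\alpha=1$. These parameters belong to every $\Theta(r_1,r_2)$, and $s_{1,11}=\tau^2=\bar v$. The two prior means of $\bar v$ differ by $\varepsilon/(2H)$. Its prior standard deviations are at most $\varepsilon/\sqrt p=o(\varepsilon/H)$.

Let $Q_{\lambda,y}$ be the law of $N$ independent Poisson counts with means $\lambda e^{y_i}$, and put $T=\sum_ie^{y_i}$. The probability of the outcome $x$ is $e^{-\lambda T}\prod_i(\lambda e^{y_i})^{x_i}/x_i!$. In its power series in $\lambda$, the absolute coefficients of $\lambda^t$ sum over $x$ to $(2T)^t/t!$. Hence, if $\max_iy_i\leq1$ and $L\geq2eN$,
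\[
\Big\|\sum_lh_lQ_{\lambda_l,y}-\delta_0\Big\|_1\leq H\sum_{t>L}\frac{(2eN)^t}{t!}\leq H\Big(\frac{2e^2N}L\Big)^L.
\]
For other $y$ the left side is at most $2H$. If the $y_i$ are centered normal with variance at most $\varepsilon$, then $\mathrm P(\max_iy_i>1)\leq Ne^{-1/(2\varepsilon)}=Np^{-2}$.

Let $\bar Q_{\lambda,v}$ be the mixture of $Q_{\lambda,y}$ over $y\sim\mathcal N(0,vI_N)$. The marginal laws of the data in one column under the two priors differ by $H^{-1}\sum_lh_l(\bar Q_{\lambda_l,\varepsilon}-\bar Q_{\lambda_l,\varepsilon/2})$. The $\ell_1$-norm of this difference is at most
\[
2(2e^2N/L)^L+4Np^{-2}.
\]
If $N\leq\gamma\log p$ with $\gamma$ small enough, then $L\ge 2eN$ and $(2e^2N/L)^L\leq p^{-2}$. The columns are independent under each prior. So the marginal laws of all the data are at total variation distance $\mathcal O(p^{-1}\log p)$.

Given an estimator of $\bar v$, test between the priors by choosing the nearer prior mean. The two error probabilities sum to at least $1-o(1)$. By Chebyshev's inequality, $\bar v$ is within $\varepsilon/(8H)$ of its prior mean with probability $1-o(1)$. Thus, under one of the priors, the estimation error is at least $\varepsilon/(8H)$ with probability at least $1/4$. The maximal risk is at least $\varepsilon^2/(256H^2)$, which exceeds $p^{-\delta}$ for large $p$.
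\end{proof}

\begin{proof}[Proof of Theorem \ref{th:loadings}]
\emph{i)} We have $\rho_{m+1}(S_2)\leq1/p_2+p_2^{-\delta(m+1)}\leq2/p_2$. Theorem \ref{th:oracle} then gives $\E\|\hat S_1-S_1^\circ\|_F^2\leq Cp_1^2/(np_2)$.

The matrix $S_1^\circ$ is distributed as $\sum_ht_h\xi_h\xi_h'$, where the $\xi_h$ are i.i.d. $\mathcal N(0,S_1)$. The weights $t_h$ are the eigenvalues of $S_2/\{(n-1)\tr S_2\}$, each repeated $n-1$ times. They sum to one and are at most $1/N$, where $N:=(n-1)\tr(S_2)/\|S_2\|_2\geq n-1$. Standardize the $\xi_h$ in the range of $S_1$, and apply Bernstein's inequality on a $1/4$-net of the unit sphere of $\mathbb R^{d_1}$. This shows that $S_1^\circ-S_1/2$ is positive semi-definite, except with probability at most $2\cdot9^{d_1}e^{-cN}$. By the two conditions on $n$, this probability is at most $2e^{-cN/2}\leq C/(np_2)$.

Outside the exceptional event, $S_1^\circ$ has the same range as $S_1$, and its $d_1$th eigenvalue $\lambda^\circ$ is at least $\lambda_0p_1/(2d_1)$. The Davis--Kahan theorem in the form of \citet[Theorem 2]{YWS15} gives $\|\hat P_1-P_1\|_F\leq2^{3/2}\|\hat S_1-S_1^\circ\|_F/\lambda^\circ$. On the exceptional event we use $\|\hat P_1-P_1\|_F^2\leq2d_1$. Taking expectations proves i).

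\emph{ii)} Write $d=d_1$, $q=\lceil p_1/2\rceil$ and $h^2=c_0/(np_2)$ with $c_0\leq K$, so that $h^2\leq K/d^2$. Choose a $q\times d$ matrix $A_0$ with $A_0A_0'=KR_{q,d}$. Then $A_0'A_0=(Kq/d)I_d$. For a sign matrix $F\in\{-1,1\}^{(p_1-q)\times d}$, put $A_F:=(A_0',hF')'$. Take $\mu=0$, all $\pi_\alpha=1$ and $Y=A_FGR^{1/2}$, where $G$ has i.i.d. standard normal elements. Then $S_1=A_FA_F'$ and $S_2=\tau^2R$. The cell variances are at most $K$, and the non-zero eigenvalues of $S_1$ lie in $[Kq/d,2Kq/d]$. So these parameters are admissible.

Let $P_F$ be the corresponding projection and let $N_F:=(-hFA_0^+,\ I)$, where $A_0^+$ is the Moore--Penrose inverse. Then $\|N_F\|_2^2\leq2$ and $N_FP_F=0$. For another sign matrix $\bar F$,
\[
N_F(P_{\bar F}-P_F)A_{\bar F}=N_FA_{\bar F}=h(\bar F-F).
\]
Hence $\|P_{\bar F}-P_F\|_F^2$ is at least $h^2d/(Kq)$ times the Hamming distance between $F$ and $\bar F$.

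Flipping one sign changes $np_2$ of the log-means, each by a $\mathcal N(0,4h^2)$ variable. The Kullback--Leibler divergence between $\Po(e^\eta)$ and $\Po(e^{\bar\eta})$ is at most $(\eta-\bar\eta)^2(e^\eta+e^{\bar\eta})/2$. Condition on $G_1,\ldots,G_n$ and use the Cauchy--Schwarz inequality. The divergence between the two laws of the data is then at most $Cnp_2h^2=Cc_0$. For small $c_0$, their total variation distance is at most $1/2$. Assouad's lemma \citep[Theorem 2.12]{Tsybakov09} now shows that every estimator of $F$ has maximal expected Hamming error at least $(p_1-q)d/4$. Rounding an estimator of $P_1$ to the nearest $P_F$ at most doubles its error. Its maximal risk is therefore at least $h^2d^2(p_1-q)/(16Kq)\geq c\,d^2/(np_2)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:approx}]
The available functions $G_t$ form the linear span of $k_a(\eta):=\exp(a\eta-e^\eta)$, $a=1,2,\ldots$. A smooth cut-off of $\eta^t$ outside a long interval approximates $\eta^t$ in the required weighted sense. It thus suffices to approximate each smooth compactly supported function by this span, uniformly together with two derivatives.

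Let $\mathcal L$ be a continuous linear functional on $C_0^2(\mathbb R)$ that annihilates all $k_a$. It has the form $\mathcal L(f)=\sum_{l=0}^2\int f^{(l)}\,d\nu_l$ with finite signed measures $\nu_l$. The function $z\mapsto\mathcal L\{\exp(\eta-ze^\eta)\}$ is holomorphic for $\mathrm{Re}\,z>0$. Its $a$th derivative at $z=1$ is $(-1)^a\mathcal L(k_{a+1})=0$ for all $a\geq0$, so it vanishes identically. Taking $z=e^h$ shows that $\mathcal L\{k_1(\cdot+h)\}=0$ for all real $h$.

Now take the Fourier transform in $h$. Since $\int e^{\mathrm is\eta}k_1(\eta)\,d\eta=\Gamma(1+\mathrm is)$ has no zeros, we get $\sum_l\int(-\mathrm is)^le^{-\mathrm is\eta}\,d\nu_l(\eta)=0$ for all real $s$. By Fourier inversion, $\mathcal L$ annihilates every smooth compactly supported function. The Hahn--Banach theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:exact}]
Here $C_K$ depends only on $K$, while $C$ may also depend on $\delta\leq1$ and $\nu$. Steps 1 to 3 are uniform over $\vartheta\in\mathcal K$ and $\pi_\alpha,\pi_\beta\in[e^{-K},1]$. Write $\eta_\alpha=\mu_\alpha+y_\alpha$ and $\sigma=\sigma_{\alpha\beta}$.

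\emph{Step 1: existence of $\Psi$.} As $g_t(0)=0$, we have $\E(f_{ab}\mid Y)=\pi_{\alpha\beta}F_{ab}$. Here $F_{ab}=G_a(\eta_\alpha)G_b(\eta_\beta)$ if $\alpha\ne\beta$, and $F_{ab}=G_{a+b}(\eta_\alpha)$ if $\alpha=\beta$. These functions have bounded derivatives of all orders. Put $z(\vartheta):=\E(F)$.

In the interior of $\mathcal K$, differentiating a normal expectation with respect to a mean, a variance or the covariance applies $\partial_\alpha$, $\partial_\alpha^2/2$ or $\partial_\alpha\partial_\beta$, respectively, to the integrand. So all derivatives of $z$ extend continuously to $\mathcal K$. By Lemma \ref{lem:approx}, $z$ and its first derivatives are within $C_K\delta$ of those of
\[
z^0=(z^0_{00},z^0_{10},z^0_{01},z^0_{11}):=(1,\ \mu_\alpha,\ \mu_\beta,\ \mu_\alpha\mu_\beta+\sigma).
\]
Note that $\Phi(z^0)=\sigma$. For small $\delta$ we therefore have $z_{00}\geq1/2$, and $\Delta=\Phi(z)-\Phi(z^0)$ satisfies $|\nabla\Delta|\leq C_K\delta$ on $\mathcal K$.

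A function whose derivatives of all orders are continuous up to the boundary of a convex body has a smooth extension to the whole space \citep{Whitney34}. Extend $\Delta$ in this way. The possible values of $\E(W)$ form a compact subset of $\{z_{00}>0,\ u>0\}$, so a smooth cut-off yields $\Psi$.

\emph{Step 2: the linear term.} Let $\psi:=\nabla\Psi\{\E(W)\}'\{W-\E(W)\}$ and $u=\E(\varphi)$. By the homogeneity of $\Phi$, with element-wise division,
\[
\E(\psi\mid Y)=\nabla\Phi(z)'(F-z)-\nabla\Delta(\vartheta)'V\{\E(\varphi\mid Y)/u-1\}.
\]
The last term has norm at most $C_K\delta$. Put $F^0:=(1,\eta_\alpha,\eta_\beta,\eta_\alpha\eta_\beta)$. By Lemma \ref{lem:approx}, the first term is within $C_K\delta$ in norm of $\nabla\Phi(z^0)'(F^0-z^0)=y_\alpha y_\beta-\sigma$. Hence
\begin{align}\label{eq:influence}
\|\E(\psi\mid Y)-(y_\alpha y_\beta-\sigma)\|\leq C_K\delta.
\end{align}

\emph{Step 3: the jackknife.} Let $\bar W_h$ be a mean of $h$ independent copies of $W$. All moments of $W$ are uniformly bounded. The central moments of $\bar W_h$ of orders $1,\ldots,2\nu-1$ are polynomials in $1/h$ with bounded coefficients and no constant term, and $\E|\bar W_h-\E W|^{2\nu}\leq Ch^{-\nu}$. Taylor's formula gives
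\[
\E\Psi(\bar W_h)=\sigma+\sum_{t=1}^{\nu-1}\gamma_th^{-t}+\mathcal O(h^{-\nu}),\qquad\|\Psi(\bar W_h)-\sigma-\bar\psi_h\|\leq C/h,
\]
where the $\gamma_t$ do not depend on $h$, and $\bar\psi_h$ is the corresponding mean of copies of $\psi$.

For $n\geq3\nu^2$ we have $n/n_l\in[l,l+1/2]$, so the $\kappa_l$ exist and are bounded in terms of $\nu$. Averaging a window mean over all cyclic windows gives the full sample mean. Thus $T:=\tilde\sigma_{\alpha\beta}$ satisfies
\begin{align}\label{eq:jackknife}
|T|\leq C,\qquad|\E(T)-\sigma|\leq Cn^{-\nu},\qquad\|T-\sigma-\bar\psi_n\|\leq C/n.
\end{align}
Also $\|\sigma^\circ_{\alpha\beta}-n^{-1}\sum_iy_{i,\alpha}y_{i,\beta}\|\leq C/n$. The variable in \eqref{eq:influence} is centered, so $D:=T-\sigma^\circ_{\alpha\beta}$ obeys
\begin{align}\label{eq:D}
\|\E(D\mid\mathcal Y)\|\leq C_K\delta n^{-1/2}+C/n,\qquad\Var(D)\leq C/n.
\end{align}

\emph{Step 4: the first chaos.} Let the parameter now belong to $\Theta$. The conditional mean $\E(T\mid\mathcal Y)$ is a smooth function of the log-means of the cells $\alpha,\beta$ in the $n$ observations. Its gradient grows at most exponentially, since $T$ is bounded. It is invariant under cyclic shifts of the observations. Its expected derivative with respect to $\eta_{i,\alpha}$ is therefore the same for all $i$, and equals $n^{-1}\partial\E(T)/\partial\mu_\alpha$. By (W3),
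\[
J_1T=\sum_{\alpha'\in\{\alpha,\beta\}}\frac{\partial\E(T)}{\partial\mu_{\alpha'}}\,\frac1n\sum_{i=1}^ny_{i,\alpha'}.
\]

Let $N_i$ be the Poisson count in the cell $\alpha$ before zero-inflation, and let $\lambda_i$ be its conditional mean. Differentiating the Poisson likelihood twice gives
\[
\Big|\frac{\partial^2\E(T)}{\partial\mu_\alpha^2}\Big|=\Big|\E\Big(T\Big[\Big\{\sum_i(N_i-\lambda_i)\Big\}^2-\sum_i\lambda_i\Big]\Big)\Big|\leq Cn.
\]
The bias bound in \eqref{eq:jackknife} holds for all $|\mu_\alpha|\leq K+1$. Taylor's formula with the step $h=n^{-(\nu+1)/2}$ therefore yields
\[
|\partial\E(T)/\partial\mu_\alpha|\leq Cn^{-\nu}/h+Cnh\leq Cn^{(1-\nu)/2},
\]
and the same holds for $\mu_\beta$. Since $J_1\sigma^\circ_{\alpha\beta}=0$, we conclude that $\|J_0D+J_1D\|^2\leq Cn^{-\nu}$.

\emph{Step 5: conclusion.} Lemma \ref{lem:average} with $q=2$, combined with Step 4 and \eqref{eq:D}, gives
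\[
\mse(\tilde S_1,S_1^\circ)\leq\frac C{n^\nu}+\frac1{r_2}\Big(\frac{C_K\delta^2}n+\frac C{n^2}\Big)+\frac C{np_2}.
\]
Choosing $\delta$ with $C_K\delta^2\leq\varepsilon$ proves i).

For ii), fix $\nu$ so large that $r_2n^{1-\nu}\to0$. Part i) and \eqref{eq:oraclevar} give $\limsup nr_2\Risk(S_1)\leq(\sqrt2K+\sqrt\varepsilon)^2$ for every $\varepsilon>0$. The matching lower bound is \eqref{eq:vantrees} with $N=nr_2$. For $\tau^2$, use the cell-wise form of Lemma \ref{lem:average} and $N=nr_1r_2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:plugin}]
\emph{i)} The cells are i.i.d., with factorial moments $M_a=e^{a^2v/2}$. Since all moments are finite, both sample means in $\ell_{n\alpha}$ have relative error at most $1/2$ outside an event of probability $\mathcal O(n^{-4})$. Whenever $\ell_{n\alpha}$ is defined, both means are at least $1/n$, so $|\ell_{n\alpha}|$ is at most $3\log n$ plus twice their sum. By the Cauchy--Schwarz inequality, the exceptional event contributes $o(1/n)$ to the first two moments. A Taylor expansion on its complement gives $\Var(\ell_{n\alpha})=\mathcal O(1/n)$ and $\E(\ell_{n\alpha})=v-b_v/n+o(1/n)$, where
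\[
2b_v=\frac{\Var\{(x_\alpha)_2\}}{M_2^2}-\frac{2\Var(x_\alpha)}{M_1^2}=2e^{-2v}+(4e^{v/2}-2e^{-v/2})+(e^{4v}-2e^v+1)>0.
\]
Chebyshev's inequality for a mean of $p_2$, or $p_1p_2$, independent copies proves i).

\emph{ii)} All cells of $Y$ equal one variable $y\sim\mathcal N(0,v)$. By the delta method, the limiting variance is the variance of $p_2^{-1}\sum_k\{(x_{1k})_2/M_2-2x_{1k}/M_1\}$. This is at least the variance of its conditional mean $e^{2y-2v}-2e^{y-v/2}$, which equals $e^{4v}-4e^{2v}+4e^v-1$.
\end{proof}

\end{document}
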